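# How Sure Is the Approval Winner?

Claude

*Autonomous unpublished manuscript*

## Abstract

When $k$-approval votes are drawn from the Mallows model with the Kendall tau distance, the approval winner is known to be the alternative most likely to be the best. We ask how likely that is. Its lead $\Delta$ over the runner-up nearly gives the answer: at noise level $\varphi$, the probability of error lies between $\varphi^\Delta/3$ and $\varphi^\Delta$, whatever the number of alternatives. We deduce that collecting votes until the lead reaches a threshold is essentially optimal. With the right $k$, this rule asymptotically needs fewer than $1+\varphi$ times as many voters as any procedure that elicits full rankings. Finally, we compute $b$ bits of the probability in time exponential in $b^{1/3}$, and show that the exponent $1/3$ is optimal under the randomized exponential time hypothesis.

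## 1 Introduction

A requester on a crowdsourcing platform pays for each vote. At any moment she therefore needs to know which alternative the votes favor, and also whether they favor it strongly enough for her to stop paying.

Suppose that each worker approves his $k$ favorite alternatives. Procaccia and Shah [16] settled the first matter for the Mallows model with the Kendall tau distance: the alternatives with the most approvals are exactly those most likely to be the best. Given full rankings, the same inference is computationally hard [2]. But their proof compares likelihoods without evaluating any of them. It does not say whether the winner is correct with probability $0.99$ or $0.01$, and with thousands of rivals close behind, either seems possible.

**Our Approach.** We keep the model of [16], and define the *confidence* of a vote profile as the posterior probability that an approval winner is the best alternative. Our question is the following.

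> *What determines the confidence? How many voters does it take to raise it to a given level, and how much time does it take to compute it to a given precision?*

**Our results.** Theorem 1 shows that the winner's lead determines the probability of error up to a factor of $3$. The bounds do not involve the number of alternatives, the number of voters, or $k$.

Theorem 2 concerns the rule that stops once the lead reaches a threshold. It achieves error $\delta$ with at most $(\ln(1/\delta)+1)/I_k$ voters in expectation, for an explicit $I_k$, whereas every procedure using $k$-approval votes needs at least $(\ln(1/\delta)-1)/I_k$. We also find the best $k$, and show that a full ranking is worth fewer than $1+\varphi<2$ approval votes of that size. Stopping on a lead is a classical idea [1, 18], and general sequential tests among many hypotheses have been analyzed as $\delta\to0$ [3]. Our additive constants hold at every threshold and for any number of alternatives. Garg et al. [12] study the choice of $k$ through the large deviation rates of scoring rules. Caragiannis and Micha [8] show that recovering the *entire* ranking by $k$-approval voting takes exponentially many votes.

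Theorem 3 determines the cost of precision. The confidence is a ratio of nonnegative permanents, so the algorithm of Jerrum et al. [14] yields $b$ bits in randomized time $2^{O(b)}$, up to polynomial factors. We achieve $2^{O(b^{1/3})}$ deterministically, and prove a conditional lower bound with the same exponent. The permanents in question are values of monomial symmetric polynomials, whose hardness has been studied by Curticapean et al. [10] and Bläser et al. [5]. Our contribution here is the tight dependence on $b$, which holds for every fixed $k$ and every fixed rational noise level.

## 2 Model

Let $A$ be a set of $m\ge2$ alternatives. For a ranking $\sigma$, let $\sigma(t)$ be the alternative in position $t$. The *true ranking* $\sigma^*$ has a uniform prior. Given $\sigma^*$, each voter independently draws an *opinion* $\pi$ with probability proportional to $\varphi^{d_{KT}(\pi,\sigma^*)}$. Here $\varphi\in(0,1)$, and $d_{KT}$ counts the pairs that two rankings order differently. For $1\le k<m$, a voter's *$k$-approval vote* consists of the first $k$ alternatives in his opinion.

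Given a profile $V$ of $n$ votes, the *score* $s(a)$ is the number of votes containing $a$. An *approval winner* has the maximum score. The *lead* $\Delta$ is the highest score minus the second highest, and is zero in case of a tie.

As shown in the proof of Theorem 1 of [16], the probability of a vote $v$ is proportional to $\varphi^{d(v,\sigma^*)}$, where $d(v,\sigma^*)$ counts the pairs in which $\sigma^*$ puts an unapproved alternative above an approved one. Equivalently,

$$\Pr[v\mid\sigma^*]=\varphi^{\sum_{a\in v}(\sigma^*)^{-1}(a)-\binom{k+1}{2}}\Big/\binom mk_\varphi,\qquad \binom mk_\varphi=\prod_{i=1}^k\frac{1-\varphi^{m-k+i}}{1-\varphi^i}.\tag{1}$$

The normalizer is the Gaussian binomial coefficient, which counts binary words by their inversions. By Bayes' rule,

$$\Pr[\sigma^*=\sigma\mid V]\ \propto\ \varphi^{\sum_{t=1}^m(t-1)\,s(\sigma(t))}.\tag{2}$$

This remains true if the number of votes is chosen by a stopping rule. Adding a constant to all scores leaves (2) unchanged. Moreover, conditional on $\sigma^*(1)$, the ranking of the other alternatives again has a distribution of the form (2).

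The *confidence* is $\mathrm{conf}(V)=\Pr[\sigma^*(1)=a\mid V]$, where $a$ is any one approval winner.

## 3 The Lead

Consider $\Delta\ge1$ plurality votes, all cast for $a$. With a single rival, the odds against $a$ are $\varphi^\Delta$. One might expect $m-1$ rivals to raise them to about $(m-1)\varphi^\Delta$. However, by (2) the true position of $a$ is a truncated geometric variable, so the confidence is $(1-\varphi^\Delta)/(1-\varphi^{\Delta m})$. As $m$ grows, the error only approaches $\varphi^\Delta$. This example turns out to be the worst case.

**Theorem 1.** *The following statements hold for every profile $V$.*

1. *For every integer $t\ge0$, we have $\Pr[\,s(\sigma^*(1))\le\max_c s(c)-t\mid V\,]\le\varphi^t$.*
2. *If the lead is $\Delta$, then*
$$\frac{\varphi^\Delta}{1+\varphi+\varphi^\Delta}\le1-\mathrm{conf}(V)\le\varphi^\Delta.$$

*Proof.* All probabilities are conditional on $V$. Let $a$ be an approval winner, let $t\ge1$, and let $B=\{c:s(c)\le s(a)-t\}$. Take a ranking that begins with a member of $B$ and has $a$ in position $j$. Swapping these two alternatives, as in [16], multiplies its probability by at least $\varphi^{-t(j-1)}$. For fixed $j$, this map is injective on all such rankings, whichever member of $B$ comes first. Hence

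$$\Pr[\sigma^*(1)\in B]\le\sum_{j\ge2}\varphi^{t(j-1)}\Pr[\sigma^*(1)=a]\le\frac{\varphi^t}{1-\varphi^t}\big(1-\Pr[\sigma^*(1)\in B]\big).$$

Rearranging gives part 1. Taking $t=\Delta$ gives the upper bound in part 2.

This argument applies to any distribution of the form (2) with integer scores. Let $R=\max_{c\ne\sigma^*(1)}s(c)-s(\sigma^*(2))$. Applying the argument to the alternatives other than $\sigma^*(1)$ yields

$$\Pr[R\ge t\mid V,\sigma^*(1)]\le\varphi^t.\tag{3}$$

Thus $R$ is stochastically dominated by a geometric variable. Exchanging the first two positions now gives

$$\frac{1-\mathrm{conf}(V)}{\mathrm{conf}(V)}\ge\frac{\Pr[\sigma^*(2)=a]}{\Pr[\sigma^*(1)=a]}=\mathbb E[\varphi^{\Delta+R}\mid\sigma^*(1)=a]\ge\varphi^\Delta\sum_{t\ge0}(1-\varphi)\varphi^{2t}=\frac{\varphi^\Delta}{1+\varphi},$$

which is the lower bound. ∎

## 4 When to Stop

A *procedure* queries fresh voters one at a time, and eventually stops and names an alternative. It may be adaptive and randomized. Its *error* is the probability that it does not name $\sigma^*(1)$, and its *cost* is the expected number of voters queried. Both are averaged over the prior. The *lead rule* with threshold $\Delta\ge1$ collects $k$-approval votes until the lead is $\Delta$, and then names the approval winner.

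Define $I_k=g_k\ln(1/\varphi)$ and $I_{\rm rank}=\rho\ln(1/\varphi)$, where

$$g_k=(1-\varphi)\frac{(1-\varphi^k)(\varphi^k-\varphi^m)}{(1-\varphi^m)(\varphi-\varphi^m)},\qquad\rho=\frac{1-\varphi}{1+\varphi}.$$

**Theorem 2.** *Let $\Delta\ge1$ be an integer and $\delta=\varphi^\Delta$.*

1. *The lead rule has error at most $\delta$ and cost at most $(\ln(1/\delta)+1)/I_k$.*
2. *Every procedure with error at most $\delta$ has cost at least $(\ln(1/\delta)-1)/I$. Here $I=I_k$ if it uses $k$-approval votes, $I=\max_kI_k$ if it chooses the size of each vote, and $I=I_{\rm rank}$ if it sees entire opinions. In each case, for fixed $m$ and $\varphi$, the optimal cost is $(1+o(1))\ln(1/\delta)/I$ as $\Delta\to\infty$.*
3. *$I_k$ is maximized by a $k^*$ for which $\varphi^{k^*}$ is nearest to $(1+\varphi^m)/2$, and $I_{\rm rank}/I_{k^*}<1+\varphi$. If $\varphi^j(1+\varphi)=1$ for some integer $j\ge1$, this ratio tends to $1+\varphi$ as $m\to\infty$. In particular, its supremum over $m$ and $\varphi$ is $2$.*

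*Proof.* By (1), a vote contains $\sigma^*(1)$ but not $\sigma^*(2)$ with probability

$$\varphi^{k-1}\binom{m-2}{k-1}_\varphi\Big/\binom mk_\varphi=\frac{g_k}{1-\varphi}.$$

The reverse event is $\varphi$ times as likely. Therefore each vote increases $s(\sigma^*(1))-s(\sigma^*(2))$ by $g_k$ in expectation.

For part 1, the error bound follows from Theorem 1. Let $N$ be the stopping time. By (1), the best alternative is strictly more likely to be approved than any other, so $\mathbb E[N]<\infty$ by Hoeffding's inequality. A vote changes the lead by at most one, so the final lead is exactly $\Delta$. At that time $s(\sigma^*(1))-s(\sigma^*(2))\le\Delta+R$. Wald's identity and (3) give

$$g_k\,\mathbb E[N]\le\Delta+\mathbb E[R]\le\Delta+\frac{\varphi}{1-\varphi}.$$

It remains to multiply by $\ln(1/\varphi)$ and use $\ln(1/\varphi)\le(1-\varphi)/\varphi$.

For part 2, we use the standard change of measure [15, 18]. We may assume that $\delta<1/2$ and that the cost is finite. For a ranking $\sigma$, let $\sigma'$ be $\sigma$ with its first two alternatives exchanged. The log-likelihood ratio of a vote $v$ under $\sigma$ and $\sigma'$ is $\ln(1/\varphi)\cdot(\mathbb I[\sigma(1)\in v]-\mathbb I[\sigma(2)\in v])$. Hence the Kullback–Leibler divergence of one vote is $I_k$. For an opinion, the log-likelihood ratio is $\pm\ln(1/\varphi)$, and is positive with probability $1/(1+\varphi)$. Hence its divergence is $I_{\rm rank}$.

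Draw $\sigma$ uniformly, and run the procedure with true ranking either $\sigma$ or $\sigma'$. By the chain rule, the divergence between the two joint laws of $\sigma$ and the transcript is at most $I$ times the cost. The event that the output is $\sigma(1)$ has probability at least $1-\delta$ under the first law. It has probability at most $\delta$ under the second, because $\sigma'$ is also uniform. By data processing, the divergence is at least

$$(1-2\delta)\ln\frac{1-\delta}{\delta}\ge\ln\frac1{2.4\,\delta}\ge\ln\frac1\delta-1,$$

where the first inequality is taken from [15].

For approval votes, part 1 attains this bound asymptotically. For opinions, let $\Delta'=\Delta+\lceil\log_{1/\varphi}m\rceil$, and stop when some alternative beats every other by a pairwise margin of at least $\Delta'$. Exchanging an inverted pair lowers the Kendall tau distance, so an opinion prefers $\sigma^*(1)$ to a given rival with probability at least $1/(1+\varphi)$. By the gambler's ruin formula, the error is at most $m\varphi^{\Delta'}\le\delta$. Every margin of $\sigma^*(1)$ has drift at least $\rho$, so Hoeffding's inequality bounds the cost by $(1+o(1))\Delta/\rho$.

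For part 3, write $x=\varphi^k$, $y=\varphi^m$, and $c=(1+y)/2$. The factor of $g_k$ that depends on $k$ is

$$(1-x)(x-y)=\tfrac14(1-y)^2-(x-c)^2,$$

which identifies $k^*$. We have $y<c<1$ and $(1-\rho)/(1+\rho)=\varphi$, so some $k\in\{0,\dots,m\}$ satisfies $|x-c|\le\rho c$. For this $k$,

$$(1-x)(x-y)\ge\frac{(1-y)^2-\rho^2(1+y)^2}{4}=\frac{(\varphi-y)(1-\varphi y)}{(1+\varphi)^2}>0.$$

Thus $0<k<m$, and

$$g_k\ge\frac{\rho}{1+\varphi}\cdot\frac{1-\varphi y}{1-y}>\frac{\rho}{1+\varphi}.$$

If $\varphi^j(1+\varphi)=1$, the powers of $\varphi$ nearest to $1/2$ are $1/(1+\varphi)$ and $\varphi/(1+\varphi)$. Both give $g_k\to\rho/(1+\varphi)$ as $m\to\infty$. These values of $\varphi$ tend to $1$ as $j$ grows. ∎

The best size has a simple meaning. By (1), the best alternative is approved with probability $(1-\varphi^k)/(1-\varphi^m)$, and $k^*$ brings this probability as close as possible to one half.

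## 5 Low Precision and High Precision

Theorem 1 estimates the confidence from two scores. Its later digits depend on all of them. We say that an algorithm computes *$b$ bits* of the confidence if its additive error is at most $2^{-b}$. The *randomized exponential time hypothesis* (rETH) asserts that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $r$ variables in time $2^{cr}$.

**Theorem 3.** *Fix $k\ge1$ and a rational $\varphi\in(0,1)$.*

1. *Given $V$ and $b$, one can compute $b$ bits of $\mathrm{conf}(V)$ deterministically in time $\mathrm{poly}(m,n)\cdot2^{O(b^{1/3})}$.*
2. *Computing $\mathrm{conf}(V)$ exactly is #P-hard under Turing reductions.*
3. *Under rETH, for every $\epsilon\in(0,1/3)$, no bounded-error algorithm computes $b$ bits in time $\mathrm{poly}(m,n)\cdot2^{O(b^{1/3-\epsilon})}$.*

We prove part 1 here, and parts 2 and 3 in Appendix A. Like the algorithm of Braverman and Mossel [6] for noisy sorting, ours is a dynamic program over nearly sorted prefixes. The cube root arises because the likely prefixes can be encoded by partitions of integers into squares, whose growth rate goes back to Hardy and Ramanujan [13].

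A *word* of a multiset $X$ of integers is an arrangement $w$ of its elements, with equal elements indistinguishable. Let

$$\mathrm{inv}(w)=\sum_{t<t'}(w_{t'}-w_t)^+,\qquad Y(X)=\sum_w\varphi^{\mathrm{inv}(w)},\qquad C=\prod_{i\ge1}(1-\varphi^i)^{-1}.$$

**Lemma 1.** *If every element of $X'$ is at least every element of $X''$, then*
$$Y(X')Y(X'')\le Y(X'+X'')\le C\,Y(X')Y(X'').$$
*Consequently, inserting or deleting one element changes $Y$ by a factor of at most $C^2$.*

*Proof.* Concatenating words gives the lower bound. For the upper bound, split a word of $X'+X''$ into a word of $X'$, a word of $X''$, and an interleaving pattern. If the two multisets share a value, assign its leftmost copies to $X'$. Then every pair in which a letter of $X''$ precedes a letter of $X'$ adds at least $1$ to $\mathrm{inv}$. The sum over patterns is therefore at most a Gaussian binomial coefficient, which is at most $C$.

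To insert $x$ into $X$, split $X$ into the elements $X'$ that are at least $x$ and the rest $X''$. Both $Y(X)$ and $Y(X+\{x\})$ lie between $Y(X')Y(X'')$ and $C^2Y(X')Y(X'')$. ∎

*Proof of Theorem 3 (part 1).* Let $X$ be the multiset of scores. Observe that

$$\sum_t(t-1)w_t=\mathrm{inv}(w)+\sum_{t<t'}\min(w_t,w_{t'}),$$

and that the last sum depends only on $X$. All words arise from equally many rankings. So by (2), the word $w_t=s(\sigma^*(t))$ has posterior probability $\varphi^{\mathrm{inv}(w)}/Y(X)$. The confidence is $\Pr[w_1=\max X]$ divided by the number of approval winners.

**States and widths.** Fix $j\in\{1,\dots,m\}$. The *state* of $w$ at $j$ is the multiset $S=\{w_1,\dots,w_j\}$. Let $T$ consist of the $j$ largest elements of $X$. The multiset differences $S^-=T\setminus S$ and $S^+=S\setminus T$ have a common size $r$, and every element of $S^-$ strictly exceeds every element of $S^+$.

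List the distinct scores as $y_1>y_2>\cdots$, and let $y_f=\min T$. The *depth* of $y_i$ is $|i-f|$. The *width* $\omega(S)$ is the sum of the squared depths of the elements of $S^-+S^+$. Since $|S|=j$, a state is determined by the multiset of positive depths in $S^-$ together with that in $S^+$. Hence, for $0<z<1$,

$$\sum_Sz^{\omega(S)}\le\prod_{i\ge1}(1-z^{i^2})^{-2}.\tag{4}$$

**Wide states are unlikely.** Let $e(S)=\sum_{x\in S}\sum_{x'\in X-S}(x'-x)^+$. Lemma 1 gives

$$\Pr[S]=\varphi^{e(S)}\frac{Y(S)Y(X-S)}{Y(X)}\le\varphi^{e(S)}C^{8r}\frac{Y(T)Y(X-T)}{Y(X)}\le C^{8r}\varphi^{e(S)}.$$

We bound $e(S)$ from below in three ways.

- The pairs from $S^+\times S^-$ give $e(S)\ge r^2$.
- Let $x'\in S^-$ have depth $i$. The multiset $T$ contains $y_{f-i+1},\dots,y_f$, and $S$ is obtained from $T$ by lowering elements. So the pairs involving $x'$ contribute at least $1+\dots+i\ge i^2/2$.
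- Let $x\in S^+$ have depth $i$. The multiset $X-T$ contains $y_{f+1},\dots,y_{f+i-1}$ and $x$. We obtain $X-S$ from it by raising elements, and $x$ itself is raised to at least $y_f$. So the pairs involving $x$ also contribute at least $1+\dots+i$.

The last two bounds give $\omega(S)\le4e(S)$. Therefore

$$\Pr[S]\le C^{8r}\varphi^{r^2/2}\varphi^{\omega(S)/8}=O(\varphi^{\omega(S)/8}),$$

with a constant that depends only on $\varphi$. By (4) with $z=\varphi^{1/16}$, the state at $j$ has width above $D$ with probability $O(\varphi^{D/16})$.

Call a word *narrow* if its state at every $j$ has width at most $D$. For a suitable $D=O(b+\log m)$, the word is narrow with probability at least $1-2^{-b}$. Conditioning on this event changes any probability by at most $2^{-b}$.

**There are few states of small width.** Put $z=e^{-\tau}$ in (4), with $\tau=D^{-2/3}$. For each $j$, the number of states of width at most $D$ is at most

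$$\exp\Big(\tau D+2\tau^{-1/2}\int_0^\infty-\ln(1-e^{-x^2})\,dx\Big)=2^{O(D^{1/3})}.$$

We can thus sum $\varphi^{\sum_t(t-1)w_t}$ over the narrow words by appending one letter at a time, keeping one total per state, and discarding states of width above $D$. We do this once with $w_1=\max X$ and once without restriction, and divide. All numbers have $\mathrm{poly}(m,n)$ bits, and $2^{O(D^{1/3})}\le\mathrm{poly}(m)\cdot2^{O(b^{1/3})}$. ∎

In particular, $O(\log^3(mn))$ bits are available in polynomial time. Under rETH, $\log^{3+\epsilon}(mn)$ bits are not. Otherwise, we could pad a profile with votes that raise all scores equally until $n\ge2^{b^{1/(3+\epsilon)}}$, and contradict part 3.

## 6 Discussion

For the requester, the advice is to watch the lead. She needs $\varphi$ to translate a threshold into an error probability and to choose $k$. The lead rule itself does not use $\varphi$, so a single threshold satisfies Theorem 2 at all noise levels simultaneously. By symmetry, its guarantees also hold for each fixed true ranking, without a prior.

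All of our results rely on the product form (2), which comes from the Kendall tau distance. We do not know whether the lead controls the error, independently of $m$, under the footrule distance. The constants in our algorithm also grow quickly as $\varphi\to1$, and the joint dependence of the running time on $b$ and $\varphi$ remains open.

## A Continued Proof of Theorem 3

With $m$ alternatives and scores of size $O(m)$, the confidence is a fraction with $O(m^3)$ bits. To match part 1, we must therefore encode a formula with nearly linearly many alternatives and nearly linear scores. Chen et al. [9] obtained numbers of nearly linear size in a reduction for scheduling, by relaying constraints through intermediate items. We use that idea too, with a different construction, because we must control every small zero-sum set of items.

### A.1 From confidence to zero-sum partitions

Let $P\ge11$ be prime and $M=3P$. Consider $\nu$ distinguishable *items* with values $x_1,\dots,x_\nu\in\mathbb Z_M$. Define

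$$F(z)=\sum_\Pi\prod_{B\in\Pi}\Big((-1)^{|B|-1}(|B|-1)!\;z\Big),\tag{5}$$

where $\Pi$ ranges over the partitions of the items into blocks that each sum to zero in $\mathbb Z_M$.

**Lemma 2.** *Suppose that $2\nu\log_2P\le P$ and $1\le j\le\nu$. Then $F(jM)$ can be computed in time $\mathrm{poly}(M)$, using queries for $O(j^2M^3)$ bits of the confidence of profiles of size $\mathrm{poly}(M)$.*

*Proof.* Let $m=jM$, and write $q=\varphi^k=\alpha/\beta$ in lowest terms. For a list $X$ of at most $m$ integers from $\{0,\dots,M-1\}$, let $W_X(z)=\sum_w z^{\sum_t(t-1)w_t}$. Here the sum runs over all $|X|!$ orderings of the list. We first compute $W_X(q)$.

If $|X|<2k$, we do so directly. Otherwise, create one alternative of score $k(x+M)$ for each $x\in X$, and let $n=\sum_{x\in X}(x+M)$. Every score is at most $2kM\le n$. List the alternatives in consecutive runs whose lengths are their scores, and deal this list cyclically to $n$ voters. Each voter receives $k$ distinct alternatives.

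Let $X'$ be $X$ with one largest element removed. By (2), the confidence of this profile is

$$q^{\sum_{x\in X'}x}\,W_{X'}(q)/W_X(q).$$

This is a ratio of positive integers that are at most $m!\,\beta^{Mm^2}$. Continued fractions recover it from $O(Mm^2)$ bits. Recursing on $X'$ yields $W_X(q)$.

Now let $X$ consist of the item values and $m-\nu$ zeros. Then

$$H(z)=\frac{W_X(z)}{(m-\nu)!}=\sum_cz^{\sum_ix_ic(i)},$$

where $c$ ranges over the injections from the items to $\{0,\dots,m-1\}$. We expand $H$ by Möbius inversion on the partition lattice, a classical step (see [5] for expansions of this kind for monomial symmetric polynomials):

$$H(z)=\sum_{\text{all }\Pi}\ \prod_{B\in\Pi}\Big((-1)^{|B|-1}(|B|-1)!\sum_{t=0}^{m-1}z^{t\sum_{i\in B}x_i}\Big).$$

At a primitive $M$-th root of unity, the inner sum is $m$ if $B$ is zero-sum, and $0$ otherwise. So $H$ takes the value $F(m)$ there. It follows that $|F(m)|\le m^\nu$, and that $H(z)-F(m)$ is divisible in $\mathbb Z[z]$ by the cyclotomic polynomial

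$$\Phi_M(z)=\frac{1+z^P+z^{2P}}{1+z+z^2}.$$

Let $Q=\beta^{2P-2}\Phi_M(q)$. This integer is coprime to $\beta$, because $\Phi_M$ is monic. Clearing denominators gives

$$\beta^{Mm^2}H(q)\equiv\beta^{Mm^2}F(m)\pmod Q,$$

so we obtain $F(m)$ modulo $Q$. Finally, $m\le3P^2$, and hence $Q\ge4^P/12\ge P^{4\nu}/12>2m^\nu$. The residue therefore determines $F(m)$. ∎

### A.2 From formulas to labeled graphs

Our graphs have no loops, may have parallel edges, and have all degrees in $\{2,3\}$. Each vertex $v$ has a *target* $r_v\in\mathbb Z_3$, and $E_v$ denotes its set of incident edges. An orientation is *valid* if every in-degree is congruent to its target. Subdividing an edge by a vertex of target $1$ preserves the number of valid orientations.

**Lemma 3.** *From a 3-CNF formula one can construct in polynomial time a cubic graph with targets, of size linear in the number of clauses, whose valid orientations are in bijection with the satisfying assignments.*

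*Proof.* Let $[x,y,z]$ be the constraint that exactly one argument is true. The constraints $[x,a,c]$, $[y,a',c]$, and $[a,a',a'']$ force $c=\mathrm{NOR}(x,y)$ and determine $a,a',a''$ uniquely. Write the formula as a NOR circuit of linear size, and translate each gate in this way. Force the output $o$ to be true by $[o,z,z]$, with $z$ fresh. Then take three copies of every constraint, so that each variable has $3t$ occurrences for some $t\ge1$.

A constraint becomes a vertex of target $1$ with one edge per occurrence. An incoming edge means "true". A variable becomes a tree of degree-three vertices of target $0$, each of which must be a source or a sink. For $t=1$, the tree is one vertex with three free edges. To increase $t$ by one, attach a new vertex to a free edge, and give it two new neighbors with two free edges each. The tree has exactly two valid states: all free edges point outward, or all point inward. Identify these edges with the occurrences of the variable. ∎

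Fix a dimension $d$. A *placement* of side $L$ maps each vertex $v$ to a point $p(v)\in\{0,\dots,L-1\}^d$, with adjacent vertices at Euclidean distance at most $1$. Its *load* $\lambda$ is the largest number of vertices mapped to one point. Constants below may depend on $d$. The next lemma uses a convexity argument in the spirit of Behrend [4].

**Lemma 4.** *Given a placement, one can compute in polynomial time an integer $K=O(L^{d+2}\lambda^6)$ and integer edge labels $\ell(e)\in[K,4K/3)$ with the following property. For every vertex $v$, the only multiset of edges with total label $\ell(E_v)$ is $E_v$.*

*Proof.* Let $p(e)$ be the point of one endpoint of $e$. Greedily assign positive integer colors $c(e)=O(\lambda)$, so that distinct edges whose points are within distance $4$ have distinct colors. Encode the vector

$$\big(p(e),\ \|p(e)\|^2,\ c(e),\ c(e)^2,\ c(e)^3\big)$$

as a mixed-radix integer $\ell_0(e)$. Each radix is one more than three times the largest value of its coordinate, so sums of up to three encodings have no carries. Let $K$ be three times the product of the radices, and let $\ell(e)=K+\ell_0(e)$.

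Suppose that a multiset $E'$ has total label $\ell(E_v)$. The range of the labels forces $|E'|=|E_v|\le3$, so the two multisets have the same vector sum. Expanding the squares gives

$$\sum_{e\in E'}\|p(e)-p(v)\|^2=\sum_{e\in E_v}\|p(e)-p(v)\|^2\le3.$$

All edges involved thus lie within distance $2$ of $p(v)$, where colors identify edges. The first three power sums determine a multiset of at most three colors, so $E'=E_v$. ∎

### A.3 The reductions

Let $G$ be a graph on a vertex set $U$, with targets and with labels as in Lemma 4. Let $\#G$ be its number of valid orientations. Identify $\mathbb Z_M$ with $\mathbb Z_P\times\mathbb Z_3$, and create the following $\nu$ items:

- two items $(\ell(e),0)$ and $(\ell(e),1)$ for each edge $e$;
- one item $(-\ell(E_v),-r_v)$ for each vertex $v$.

A *star* is a block consisting of the item of a vertex $v$ and one item of each edge in $E_v$. Partitions into zero-sum stars are in bijection with valid orientations: direct each edge $e$ toward the vertex that receives $(\ell(e),1)$. Each such partition contributes $\kappa z^{|U|}$ to (5), where

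$$\kappa=\prod_{v\in U}(-1)^{\deg v}(\deg v)!.$$

Call a block *balanced* if its first coordinates, as written above, sum to zero over the integers. A balanced block contains a vertex item. If it contains exactly one, it is a star by Lemma 4. If it contains two or more, its edge labels total at least $4K$. It then contains at least four edge items, and so has size at least six.

*Proof of Theorem 3 (part 2).* Take $G$ from Lemma 3 and place all vertices at one point, so that $K$ is polynomial in the size of the formula. Choose a polynomially bounded prime $P>4K\nu$ that satisfies the hypothesis of Lemma 2. Every first coordinate has absolute value below $4K$, so every zero-sum block is balanced.

A partition in (5) therefore has at most $|U|$ blocks, with equality exactly when all blocks are stars. Thus $\deg F\le|U|$, and the coefficient of $z^{|U|}$ is $\kappa\cdot\#G$. We know that $F(0)=0$, and Lemma 2 supplies $F(jM)$ for $1\le j\le|U|$. Interpolation yields $\#G$, the number of satisfying assignments. ∎

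Interpolation requires too many alternatives for part 3. Following Dell et al. [11], we avoid it by assuming that there is at most one solution and counting modulo a small prime. We use the following result of Calabro et al. [7] (see also [11, Theorem 2.1]). *Under rETH, no bounded-error algorithm running in time $2^{o(c)}$ decides the satisfiability of 3-CNF formulas with $c$ clauses and at most one satisfying assignment.*

*Proof of Theorem 3 (part 3).* Suppose that the algorithm in the statement exists, and fix an integer $d\ge8/(3\epsilon)$. Apply Lemma 3 to a formula with at most one satisfying assignment. Let $h$ be the number of vertices obtained, and let $L=\lceil h^{1/d}\rceil$.

We first find a placement of small load, using random routing as in [17]. Map the $h$ vertices independently and uniformly into $\{0,\dots,L-1\}^d$. Route each edge from one endpoint to the other by correcting the coordinates in order, in unit steps. The route can visit a given point while correcting coordinate $i$ only if the point agrees with the destination in all earlier coordinates and with the origin in all later ones. So it visits the point with probability at most $dL^{1-d}$.

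Split the edges greedily into five matchings. Within a matching the routes are independent, and the expected number through a given point is at most $dL$. By the Chernoff bound, this number exceeds $6dL$ with probability at most $2^{-6dL}$. Since $5L^d2^{-6dL}<1/2$, with probability above $1/2$ every point lies on at most $30dL$ routes. This can be checked, so a constant number of attempts makes failure as unlikely as we wish.

Subdivide each edge at the interior points of its route, giving the new vertices target $1$. The resulting graph $G$ has $\#G\in\{0,1\}$ and a placement of load $O(L)$. Hence $\nu=O(L^{d+1})$ and $K=O(L^{d+8})$. Choose a prime $P>20K$ with $P=\Theta(L^{d+8})$. For large $h$, it satisfies the hypothesis of Lemma 2.

Now consider (5) modulo $5$. A block of size at least six contributes the factor $(|B|-1)!\equiv0$. A zero-sum block of size at most five is balanced, because $P>20K$, and is therefore a star. It follows that

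$$F(M)\equiv\kappa\,M^{|U|}\cdot\#G\pmod5.$$

Neither $\kappa$ nor $M$ is divisible by $5$. So the formula is satisfiable exactly when $5$ does not divide $F(M)$.

By Lemma 2 with $j=1$, we can compute $F(M)$ from polynomially many queries, each for $b=O(M^3)=O(h^{3(1+8/d)})$ bits. Taking medians of repeated runs makes all answers accurate with high probability. The total running time is

$$\mathrm{poly}(h)\cdot2^{O(h^{(1+8/d)(1-3\epsilon)})}\le2^{O(h^{1-9\epsilon^2})}.$$

Since $h$ is linear in the number of clauses, this contradicts rETH. ∎
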